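# A volumetric study of the cardinality constrained multi-cycle problem on complete directed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cardinality Constrained Multi-cycle Problem (CCMcP), which underlies kidney exchange, asks for vertex-disjoint directed cycles of length at most $K$. On the complete digraph with $n$ vertices, its polytope lies inside the assignment polytope. We ask how much of the volume of the assignment polytope must be cut away, and which constraints do the cutting.

We prove that almost every doubly stochastic matrix is a convex combination of permutations with no cycle longer than three. The proportion of exceptions is $(\lambda+o(1))^n$, for an explicit constant $\lambda=0.5556\ldots$. For $K=3$, one class of constraints, separable in $O(n^3)$ time, removes all but an exponentially small share of the excess volume. All valid constraints on a bounded number of vertices, taken together, remove an exponentially small share. For fixed and sufficiently large $K$, we determine the exponential rate of the excess to leading order in $K$. In this range even the cycle formulation removes only an exponentially small share.

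**Keywords:** integer programming, polyhedral analysis, volume, cardinality constrained cycles, Birkhoff–von Neumann theorem, kidney exchange

## 1. Introduction

Consider the complete digraph on a set $V$ of $n$ vertices. A feasible solution to the CCMcP with cap $K$ is a family of vertex-disjoint directed cycles, each with at most $K$ vertices. If we place a loop at every uncovered vertex, a solution becomes a permutation of $V$ with no cycle longer than $K$. Let $P_{n,K}$ be the convex hull of these permutation matrices. Dropping the cap gives the Assignment Problem, whose polytope $B_n$ consists of the doubly stochastic matrices.

For $3\le K\le n$, both polytopes have dimension $(n-1)^2$; see Mak-Hau [1]. That paper proposes to solve the CCMcP by strengthening the assignment relaxation, and it regards a constraint as strong if it removes many fractional points. We make this criterion quantitative by measuring volume. We call $B_n\setminus P_{n,K}$ the *excess*, and say that a class of constraints *removes* the points of $B_n$ that violate one of its members.

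### 1.1 Kidney exchange

In kidney exchange, vertices are patient–donor pairs and arcs are possible donations. The operations in a cycle take place simultaneously, so the cap is small, commonly $K=3$. Optimisation is NP-hard already for this value [3].

The polytopes also describe lotteries. A point of $B_n$ specifies the probability of each donation, and by the Birkhoff–von Neumann theorem some lottery over exchanges realises it. It lies in $P_{n,K}$ exactly when the lottery can respect the cap. Random allocations with capped cycles are studied by Balbuzanov [6].

### 1.2 State-of-the-art formulations

The arc formulation of Roth et al. [2] adds to $B_n$ one constraint for each path with $K$ arcs. Mak-Hau [1] strengthens these to three classes of facets, numbered (8), (12) and (13) there, each involving at most $K+1$ vertices. The cycle formulation [2, 3] has one variable for each feasible cycle, and its relaxation is the usual benchmark for strength. Dickerson et al. [4] attain the same bound with a compact model. Barkel et al. [5] survey the area.

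### 1.3 A brief review of literature on volumes and decompositions

Lee and Morris [7] introduced volume as a means of comparing relaxations. Canfield and McKay [8] found the asymptotic volume of $B_n$. Chatterjee et al. [9] used their formula to compare a uniform point of $B_n$ with a matrix of independent exponential variables. Our upper estimates follow that comparison, and our lower estimate uses the maximum-product matrix of Barvinok [10].

The colouring theorems of Pippenger and Spencer [11] and Kahn [12] turn diffuse fractional packings into nearly perfect random packings. Membership in $P_{n,K}$ requires every arc probability to be exactly right. For this we adapt the absorbing method [13] and the local corrections on cliques used in fractional decomposition [14]. To our knowledge, the relative volume of $P_{n,K}$ has not been estimated before.

### 1.4 Contributions and outline of paper

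Section 2 gives the constraints and states the results. Section 3 estimates volumes in $B_n$. Section 4 shows that, outside a set of very small volume, it suffices to decompose a point near a bounded number of exceptional vertices. Section 5 treats $K=3$, Section 6 treats large fixed $K$, and Section 7 lists open problems.

## 2. The Cardinality Constrained Multi-cycle Problem

### 2.1 The two relaxations

We write $x(S,S')=\sum_{i\in S,\,j\in S'}x_{ij}$. A *line* of a matrix is a row or a column. Loops count as cycles of length one.

**Model 1** (Assignment relaxation). $B_n$ is the set of non-negative $V\times V$ matrices with all line sums equal to one. The entry $x_{ii}$ is the slack in the degree constraint at $i$.

**Model 2** (Cycle relaxation). $Q_{n,K}$ is the set of points of $B_n$ that are non-negative combinations of incidence matrices of cycles of length at most $K$. It is the projection of the relaxed cycle formulation onto the arc variables.

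Thus $P_{n,K}\subseteq Q_{n,K}\subseteq B_n$. We write $\Pr$ for volume on $B_n$, normalised to total one. Probabilities in auxiliary random constructions are written $\mathbb P$.

### 2.2 Valid constraints

**Lemma 1.**

(a) *For distinct $u,v$, the following closing constraint is valid for $Q_{n,3}$:*
$$x_{uv}-x_{vu}\le\sum_{w\ne u,v}\min(x_{vw},x_{wu}).\tag{1}$$

(b) *For distinct $i_0,\dots,i_K$, the following path constraint is valid for $Q_{n,K}$:*
$$\sum_{j=1}^K x_{i_{j-1}i_j}\le K-1.\tag{2}$$

(c) *For $m\le K-1$ and distinct $a_0,\dots,a_m,b_1,\dots,b_m$, the following detour constraint is valid for $P_{n,K}$:*
$$\sum_{i=1}^m x_{a_{i-1}b_i}\le K-m-1+m\sum_{i=1}^m\bigl(2-x_{a_{i-1}b_i}-x_{b_ia_i}-2x_{a_{i-1}a_i}\bigr).\tag{3}$$

*Proof.* (a) A cycle through $(u,v)$ is either the 2-cycle, whose weight is at most $x_{vu}$, or a triangle $(u,v,w)$, whose weight is at most $\min(x_{vw},x_{wu})$.

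(b) A feasible cycle meets the path in disjoint subpaths, none containing both ends. It therefore uses no more arcs of the path than interior vertices, and there are $K-1$ interior vertices.

(c) For a permutation, each bracket is a non-negative integer. If one is positive, the inequality is clear. If all vanish, the permutation goes from each $a_{i-1}$ to $a_i$, either directly or through $b_i$. One cycle then contains at least $m+1+\sum_i x_{a_{i-1}b_i}$ vertices. ∎

Constraint (1) stands for the linear inequalities $x_{uv}-x_{vu}\le x(v,S)+x(S',u)$, one for each partition $S\cup S'$ of $V\setminus\{u,v\}$. They are of the jump type known from hop-constrained paths [15]. Adding two degree constraints to them yields the constraints (22) of [1], which were proved valid there but not tested.

Let $R_n$ be the set of points of $B_n$ satisfying all closing constraints. Separation over $R_n$ takes $O(n^3)$ arithmetic operations.

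### 2.3 Main results

Define
$$\varphi(m)=4m(1-m)^3e^m,\qquad \lambda=\max_{0\le m\le1}\varphi(m)=0.5556\ldots$$
The maximum is attained at $m^*=(\sqrt{13}-3)/2$.

**Theorem 1.** *As $n\to\infty$,*
$$\Pr(x\notin P_{n,3})=(\lambda+o(1))^n.$$
*In particular, $\Pr(x\in P_{n,K})\ge 1-(\lambda+o(1))^n$, uniformly in $K\ge3$.*

For $K=2$ the polytope consists of symmetric matrices and has volume zero when $n\ge3$. Allowing 3-cycles thus takes the relative volume from zero to nearly one.

**Theorem 2.**

(a) *There is a constant $\lambda_1<\lambda$ such that $\Pr(x\in R_n\setminus P_{n,3})\le\lambda_1^n$ for all large $n$.*

(b) *Fix $k$. The valid inequalities for $P_{n,3}$ whose arcs lie within some set of $k$ vertices together remove relative volume at most $(e^{-1}+o(1))^n$.*

So for $K=3$ the closing constraints, and hence the cycle relaxation, remove almost all of the excess. Since $e^{-1}<\lambda$, the three facet classes of [1] remove almost none of it. For large caps the cycle relaxation behaves differently.

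**Theorem 3.** *There is a constant $K_0$ such that, for each fixed $K\ge K_0$ and all sufficiently large $n$,*
$$-\tfrac1n\ln\Pr(x\notin P_{n,K})=K\ln K+O(K\ln\ln K),$$
$$-\tfrac1n\ln\Pr(x\notin Q_{n,K})=2K\ln K+O(K\ln\ln K),$$
*with absolute implied constants. The first estimate also holds for the volume removed by one suitable detour constraint.*

For such $K$, a single detour constraint removes exponentially more volume than the whole cycle relaxation.

## 3. Volume estimates for the assignment polytope

### 3.1 The rows and columns of a few vertices

**Definition 1.** Let $U\subset V$, $W=V\setminus U$ and $N=|W|$.

- The *block* $t$ is the restriction of $x$ to $U\times U$, and $T$ is the sum of its entries.
- The *arms* of $u\in U$ are the vectors $(x_{uw})_{w\in W}$ and $(x_{wu})_{w\in W}$.
- Their sums $r_u=1-\sum_v t_{uv}$ and $s_u=1-\sum_v t_{vu}$ are the *row leak* and *column leak* of $u$.

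Put $F(t)=e^T\prod_{u\in U}r_us_u$. Let $\mu_U$ be the measure under which $t$ has density $F(t)^{N-1}$ on the non-negative matrices with line sums at most one and, given $t$, the arms are independent and uniform on their simplices.

With $g(y)=y-1-\ln y\ge0$, we have
$$-\ln F(t)=T+\sum_{u\in U}\bigl(g(r_u)+g(s_u)\bigr).\tag{4}$$
In particular, $F\le e^{-T}$.

**Lemma 2.** *Let $|U|$ be fixed, and let $\mathcal E$ be an event determined by the block and the arms. Then $\Pr(\mathcal E)\le n^{O(1)}\mu_U(\mathcal E)$. If all arm entries are at most $(\ln n)^2/n$ on $\mathcal E$, then also $\Pr(\mathcal E)\ge e^{-o(n)}\mu_U(\mathcal E)$.*

*Proof.* Let $\nu(\rho,\kappa)$ be the volume of the set of non-negative $N\times N$ matrices with row sums $\rho$ and column sums $\kappa$. We measure it in the coordinates left after deleting one row and one column. By the Brunn–Minkowski inequality, $\ln\nu$ is concave.

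Put $\nu_N=\nu(\mathbf1,\mathbf1)$. Canfield and McKay [8] prove that the Euclidean volume $N^{N-1}\nu_N$ of $B_N$ equals $(2\pi)^{1/2-N}N^{-(N-1)^2}e^{N^2+1/3+o(1)}$. Hence
$$\ln\nu_N=N^2-(N^2-N)\ln N-N\ln(2\pi)+O(1).\tag{5}$$

*Upper bound.* Let $k=|U|$. The block and arms have joint density $\nu(\rho,\kappa)/\nu_n$, where $\rho_w=1-x(w,U)$ and $\kappa_w=1-x(U,w)$. Both vectors have mean $\sigma=1-(k-T)/N$. Concavity and symmetry give $\nu(\rho,\kappa)\le\sigma^{(N-1)^2}\nu_N$. By (5) and Stirling's formula,
$$\sigma^{(N-1)^2}\nu_N/\nu_n=e^{T(N-1)}\,((N-1)!)^{2k}\,e^{O(\ln n)}.$$
An arm with sum $r$ ranges over a simplex of volume $r^{N-1}/(N-1)!$. So $e^{T(N-1)}((N-1)!)^{2k}$ is exactly the density of $\mu_U$.

*Lower bound.* Write $(\rho,\kappa)/\sigma=\mathbf1+d$. Each half of $d$ has sum zero, and $\|d\|_\infty=O((\ln n)^2/n)$. It suffices to prove $\ln\nu(\mathbf1+d)\ge\ln\nu_N-o(n)$.

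Put $\omega=(\ln n)^3/\sqrt n$ and $(\rho',\kappa')=\mathbf1+d/\omega$. These line sums are within $N^{-1/2}$ of one. Among non-negative matrices with these line sums, let $z$ maximise $\prod z_{ij}$. Then $1/z_{ij}$ is a row term plus a column term. Also
$$\sum_{i,j}\ln z_{ij}\ge\sum_{i,j}\ln(\rho'_i\kappa'_j/N)\ge-N^2\ln N-2N.$$

Take independent exponential variables with means $z_{ij}$. Their joint density equals $e^{-N^2}/\prod z_{ij}$ at every non-negative matrix with line sums $(\rho',\kappa')$. The vector of all line sums but one has a log-concave density $f$, whose value at its mean is therefore $\nu(\rho',\kappa')e^{-N^2}/\prod z_{ij}$.

By Jensen's inequality, the logarithm of this value is at least minus the entropy of $f$. That entropy is at most $4N$, because each of the $2N-1$ coordinates is non-negative with mean at most two. Thus $\ln\nu(\rho',\kappa')\ge\ln\nu_N-O(n\ln n)$. Concavity now gives
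$$\ln\nu(\mathbf1+d)\ge(1-\omega)\ln\nu_N+\omega\ln\nu(\rho',\kappa')\ge\ln\nu_N-o(n).\qquad∎$$

A union bound shows that, for fixed $k$ and fixed $f>0$,
$$\Pr\bigl(F(t)\le f\text{ for some }U\text{ with }|U|\le k\bigr)\le n^{O(1)}f^{\,n}.\tag{6}$$

### 3.2 Regular points

Throughout, $\beta\le1/50$ is a positive absolute constant, small enough for Lemma 3(b) and Step 2 of Proposition 1.

**Definition 2.** Let $0<\delta\le1$, $L\ge2$ and $k\ge1$, and put $\varepsilon=4e^{-L}$. Let $H$ be the graph in which distinct $i,j$ are adjacent if $\min(x_{ij},x_{ji})\ge\delta/n$. Put $\bar x_{ij}=\min(x_{ij},L/n)$, and let $J$ be the all-ones matrix. A point $x\in B_n$ is *regular*, with *exceptional set* $U$, if $|U|\le k$ and:

- (R1) every vertex has at most $\beta n$ non-neighbours in $H$, itself included;
- (R2) $\|\bar x-J/n\|\le\varepsilon$ in operator norm;
- (R3) for every $w\in W=V\setminus U$, row $w$ and column $w$ of $\bar x$ have sums at least $1-\varepsilon$.

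For large $n$, any two vertices of a regular point have at least $0.9n$ common neighbours in $W$. Moreover, (R3) gives
$$x(w,U)\le2\varepsilon,\qquad x(U,w)\le2\varepsilon\qquad(w\in W).\tag{7}$$

**Lemma 3.**

(a) *For every $C>0$ there is a $\delta$ such that, for every $L$, there is a $k$ with $\Pr(x\text{ is not regular})\le e^{-Cn}$ for large $n$.*

(b) *For large $n$, the following holds outside a set of relative volume $0.55^n$:*

- (R4) *in every line, any set of at most $3\beta n$ off-diagonal entries carries at most a fraction $0.48$ of the off-diagonal sum.*

*Proof.* We apply Lemma 2 and ignore polynomial factors.

[Condition (R1)] If it fails at $u$, take $U=\{u\}$. One arm has $j=\lceil\beta n/3\rceil$ entries below $\delta/n$. If $r_u=s_u<\sqrt\delta$, then $F\le e\delta$. Otherwise the arm, normalised to sum one, has $j$ entries below $\sqrt\delta/n$. Any $j$ coordinates of a uniform point of the unit simplex have joint density at most $N^j$, so this has probability at most $2^n\delta^{j/2}$. Choose $\delta$ small.

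[Condition (R2)] By (5), the density of the leading $(n-1)\times(n-1)$ submatrix is at most $e^{O(n\ln n)}$ times that of independent exponentials with mean $1/n$. After truncation, these variables lie in $[0,L/n]$ and have mean $(1-\varepsilon/4)/n$.

Apply Hoeffding's inequality to the bilinear forms given by pairs of vectors from a $1/4$-net of the unit sphere. The centred matrix then has norm at most $\varepsilon/4$, except with probability $e^{-\Omega(n^2)}$. The last row and column contribute $O(L/\sqrt n)$ to the norm.

[Condition (R3)] Suppose it fails at every vertex of a set $U$ of size $k$. Each such vertex either has a leak below $1-\varepsilon/2$, or has a normalised arm $y$ with $\sum_w\min(y_w,L/n)<1-\varepsilon/2$.

Represent $y$ as independent exponentials divided by their sum. By Cramér's theorem, the second event has probability at most $e^{-cn}$, where $c>0$ depends only on $L$. So either $T\ge k\varepsilon/8$, or at least $k/2$ independent arms exhibit this event. The volume is at most $\exp(-kn\min(\varepsilon/8,c/2))$. Choose $k$ large, and take as exceptional set the vertices at which (R3) fails.

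[Condition (R4)] Take $|U|=1$ and $j=\lfloor3\beta n\rfloor$. The probability that $j$ given coordinates of a normalised arm sum to more than $0.48$ equals the probability that a $\mathrm{Bin}(N-1,0.48)$ variable is less than $j$. A union bound gives $\binom Nj\,0.52^{N-1}\sum_{i<j}\binom Ni$. This is at most $0.54^n$ when $\beta$ is small. ∎

## 4. Exact decomposition outside the exceptional set

From now on $L$ is sufficiently large in terms of $\delta$, and $n$ is sufficiently large in terms of $\delta$, $L$ and $k$.

**Proposition 1.** *Let $x$ be regular. Let $D$ be a random subset of $W$ with $|D|\le3k$ and $p_w=\mathbb P(w\in D)\le5\varepsilon$ for all $w$. Let $x'$ be a $W\times W$ matrix such that:*

- *$0\le x'_{ij}\le x_{ij}$ for all $i,j$;*
- *$x'_{ij}\ge\delta/(2n)$ whenever $ij\in H$;*
- *row $w$ and column $w$ have sum $1-p_w$.*

*Then $x'$ is the expected incidence matrix of a random permutation of $W\setminus D$ with no cycle longer than three.*

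*Proof.* Let $\mathcal P$ be the set of all such expectations. It is convex, and its members have the same line sums as $x'$. A matrix is *supported on $H$* if its $(i,j)$ entry vanishes unless $ij\in H$. Implied constants in Steps 1–3 are absolute.

**Step 1: completion.** *If $S\subseteq W$ is large and $H[S]$ has minimum degree at least $0.9|S|$, then $S$ has a random partition into 2-cycles and 3-cycles of $H$ whose expectation is symmetric, with entries $O(1/|S|)$.*

If $|S|$ is odd, first remove a uniformly random directed triangle of $H[S]$. There are $\Omega(|S|^3)$ of these. Then take a uniformly random perfect matching of the rest, which exists by Dirac's theorem.

A matching containing $ij$ has at least $|S|/2$ ordered edges $(i',j')$ that allow the switch to $ii',jj'$. The switched matching determines both the original matching and the switch. So $ij$ is used with probability at most $2/|S|$.

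**Step 2: a point that absorbs small errors.** *There are an absolute constant $c>0$ and a symmetric $Z\in\mathcal P$, supported on $H$ with entries $O(1/n)$, such that $Z+E\in\mathcal P$ whenever $E$ is supported on $H$, has zero line sums, and satisfies $\|E\|_\infty\le c/n$.*

Independently of $D$, choose $\lfloor n/12\rfloor$ disjoint 6-subsets of $W$ uniformly at random. Keep those that avoid $D$ and are cliques of $H$. On each kept set, take a uniformly random permutation with cycles of lengths two and three. Complete by Step 1, and let $Z$ be the expectation. Every 6-clique of $H[W]$ is kept with probability $\Omega(n^{-5})$.

Let $\mathcal L$ be the space of $6\times6$ matrices with zero diagonal and zero line sums. Its symmetric part has dimension 9 and is spanned by differences of perfect matchings. Its antisymmetric part has dimension 10 and is spanned by differences of opposite triangles. The differences of our local permutations therefore span $\mathcal L$. By perturbing the local distributions, we can add to $Z$ any sum $\sum_QE_Q$ over 6-cliques, where $E_Q$ lies in the copy of $\mathcal L$ on $Q$ and $\|E_Q\|_\infty\le c'n^{-5}$. Here $c'>0$ is absolute.

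It remains to write $E$ in this form. On the 30-dimensional space of zero-diagonal matrices, let $\Pi_s$ and $\Pi_a$ be the orthogonal projections onto the two parts of $\mathcal L$. Put $\Lambda=\frac{15}9\Pi_s+\frac{15}{10}\Pi_a$. This operator commutes with relabelling. Taking traces shows that, in the $(i,j)$ entry of $\Lambda M$, the coefficient of $M_{ij}$ is one and that of $M_{ji}$ is zero. Define
$$\mathcal TE=\binom{|W|-2}{4}^{-1}\sum_{Q\text{ a 6-clique}}\Lambda(E|_Q).$$

Fix $ij\in H$. If the sum ran over all 6-sets, its $(i,j)$ entry would be $E_{ij}+O(\|E\|_\infty/n)$, because $E$ has zero line sums. Only a proportion $O(\beta)$ of the 6-sets containing $i,j$ are not cliques. Hence $\|\mathcal TE-E\|_\infty\le\frac12\|E\|_\infty$ when $\beta$ is small.

Thus $\mathcal T$ is invertible on the space of matrices supported on $H$ with zero line sums, and $E=\mathcal TE'$ with $\|E'\|_\infty\le2\|E\|_\infty$. This gives $\|E_Q\|_\infty=O(cn^{-5})$, as required.

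**Step 3: covering a small remainder.** *If $G\ge0$ is a $W\times W$ matrix with line sums at most $1/100$, then $G+B\in\mathcal P$ for some $B$ supported on $H$ with entries $O(1/n)$.*

Put $G'_{ij}=G_{ij}/\mathbb P(i,j\notin D)\le2G_{ij}$. Greedily assign to each arc or loop a subset of $[0,1]$ of measure $10G'_{ij}$, so that arcs sharing a vertex receive disjoint sets. This is possible because the total demand at any vertex is at most $0.4$.

A uniform point of $[0,1]$ now selects vertex-disjoint arcs and loops. Split them into ten nearly equal parts and keep one part at random. Discard those meeting the independent set $D$. The expectation is exactly $G$.

Close each remaining non-loop arc into a triangle through a uniformly random unused common neighbour in $W\setminus D$. There are always at least $n/2$ choices. Complete by Step 1.

**Step 4: a fractional packing.** Let $\gamma$ be a small absolute multiple of $\delta^3$, so that $\gamma Z_{ij}\le\delta^3/(16n)$. Put $x''=(x'-\gamma Z)/(1-\gamma)\ge0$. The *load* of an arc is the total weight of the cycles through it. We find weights on 2-cycles and 3-cycles with loads at most $x''$ and total weight at least $1-\xi$ at each vertex of $W$. Here $\xi=O(\sqrt\varepsilon+\varepsilon L^4)$, which tends to zero as $L$ grows.

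Let $y_{ij}=\min(x'_{ij},L/n)$ for distinct $i,j\in W$, and set all other entries of $y$ to zero. On $W\times W$, the matrix $\bar x-y$ is non-negative with line sums at most $5\varepsilon+L/n$. Its lines indexed by $U$ have norm $o(1)$. Hence $\|y-J/n\|\le7\varepsilon$, and the line sums of $y$ on $W$ lie in $[1-7\varepsilon,1]$.

Give each directed triangle $(i,j,l)$ the weight $ny_{ij}y_{jl}y_{li}$. The load on $(i,j)$ is then $y_{ij}\,n(y^2)_{ji}$. Every line of $y$ has Euclidean norm at most $\sqrt{L/n}$. If $c_i$ is the sum of column $i$, it follows that
$$\sum_j\bigl(n(y^2)_{ji}-c_i\bigr)^2\le49\varepsilon^2Ln.$$
By the Cauchy–Schwarz inequality, the weight at $i$ is at least $1-21\varepsilon L$. Call $(i,j)$ *bad* if $n(y^2)_{ji}>1+\sqrt\varepsilon$. At most $49\varepsilon Ln$ bad arcs leave any vertex, and by symmetry at most as many enter it.

Both orientations of each triangle of $H[W]$ have weight at least $\delta^3/(8n^2)$. Transfer this much weight from the two orientations to the three 2-cycles of the triangle, which changes no load. Every edge of $H[W]$ now carries a 2-cycle of weight at least $\delta^3/(16n)$. Subtract the symmetric matrix $\gamma Z$ from these weights.

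Next delete all cycles containing a bad arc, at a loss of $O(\varepsilon L^4)$ per vertex. Since $\gamma Z\le x'/2$, the loads are now at most $(1+2\sqrt\varepsilon)(x'-\gamma Z)$. Dividing by $(1+2\sqrt\varepsilon)(1-\gamma)$ gives the required weights $z_C$. The total weight of the cycles through any two given vertices is $O(L/n)$.

**Step 5: rounding.** We use the following theorem of Kahn [12], which extends [11]. For each $\varepsilon>0$ there is an $\varepsilon_0>0$ such that, for large $\Delta$, every hypergraph with edges of size at most three, degrees at most $\Delta$ and codegrees at most $\varepsilon_0\Delta$ has a proper edge colouring with at most $(1+\varepsilon)\Delta$ colours. Repeated edges are allowed.

Apply it to $\lfloor\Delta z_C\rfloor$ copies of each cycle $C$, with $\Delta$ large, and choose a random colour class. After thinning, we obtain a random family $\mathcal M$ of disjoint cycles, independent of $D$, with $\mathbb P(C\in\mathcal M)=(1-\varepsilon)z_C$.

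Let $\eta$ be a small absolute multiple of $\gamma$. We may assume $\varepsilon\le\xi$, and we take $L$ so large that $\sqrt\xi$ is much smaller than $\eta^2$. Discard the cycles of $\mathcal M$ that meet $D$, and discard each other cycle independently with probability $\eta$. Let $S$ be the uncovered part of $W\setminus D$.

By Markov's inequality, $\mathcal M$ misses at most $\sqrt\xi\,n$ vertices of $W$, except with probability $2\sqrt\xi$. In that case Hoeffding's inequality shows that, with probability $1-o(1)$, we have $|S|\ge\eta n/2$ and every vertex has at most
$$(2\eta\beta+\sqrt\xi)n+9k\le0.1|S|$$
non-neighbours in $S$. If any of this fails, discard all cycles, so that $S=W\setminus D$. Complete by Step 1.

For distinct $i,j$, we have $\mathbb P(i,j\in S)\le\eta^2+O(\sqrt\xi)+o(1)\le2\eta^2$. The completion therefore uses each arc with probability $O(\eta/n)$. Each vertex of $W$ lies in a surviving cycle of $\mathcal M$ with probability at least $1-2\eta$. We obtain $Y_1=A+B_1\in\mathcal P$, where:

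- $0\le A\le x''$, and $x''-A$ has line sums at most $2\eta$;
- $B_1$ is supported on $H$, with entries $O(\eta/n)$.

**Step 6: removing the error.** Put $\zeta=200\eta$. Step 3 gives $Y_2=(1-\gamma)(x''-A)/\zeta+B_2\in\mathcal P$. Then
$$x'=(1-\gamma)Y_1+\zeta Y_2+(\gamma-\zeta)(Z+E),\qquad E=\frac{\zeta Z-(1-\gamma)B_1-\zeta B_2}{\gamma-\zeta}.$$
The three coefficients sum to one, so $E$ has zero line sums. It is supported on $H$, with entries $O(\eta/(\gamma n))$. When $\eta/\gamma$ is small, Step 2 gives $Z+E\in\mathcal P$. Hence $x'\in\mathcal P$. ∎

**Definition 3.** A *$K$-seed* for a regular point $x$ is a random family of disjoint cycles of length at most $K$ such that:

1. each arc or loop $(i,j)$ meeting $U$ is used with probability exactly $x_{ij}$;
2. inside $W$ only arcs of $H$ are used, each with probability at most $\delta/(2n)$;
3. at most $3k$ vertices of $W$ are used, each with probability at most $5\varepsilon$.

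**Corollary 1.** *If $K\ge3$ and a regular point $x$ has a $K$-seed, then $x\in P_{n,K}$.*

*Proof.* Let $D$ be the set of vertices of the seed in $W$, and let $x'$ be $x$ minus the expectation of the seed. Apply Proposition 1. ∎

The next lemma makes the cycles of a seed disjoint without changing their distributions.

**Lemma 4.** *Let $A$ and $B$ be random subsets of a finite set. Suppose that $A$ meets each possible value of $B$ with probability at most $\theta$, and that $B$ avoids each possible value of $A$ with probability at least $\theta$. Then $A$ and $B$ can be coupled to be always disjoint.*

*Proof.* By the weighted form of Hall's theorem, it suffices to show $\mathbb P(A\in\mathcal A)+\mathbb P(B\in\mathcal B)\le1$ whenever every value in $\mathcal A$ meets every value in $\mathcal B$. If both families are non-empty, the two terms are at most $\theta$ and $1-\theta$. ∎

## 5. Cycles of length at most three

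### 5.1 Congested arcs

**Definition 4.** For distinct $u,v\in U$ with $t_{uv}>0$, put
$$a_v=\sum_{i\in U\setminus\{v\}}t_{iv},\qquad b_u=\sum_{j\in U\setminus\{u\}}t_{uj},\qquad \omega_{uv}(w)=\min\Bigl(\frac{x_{vw}}{a_v},\frac{x_{wu}}{b_u}\Bigr).$$
The arc $(u,v)$ is *congested in $U$* if $\sum_{w\in W}\omega_{uv}(w)<1$.

Let $\lambda(\tau)=\max_{0\le m\le1}\varphi(m)e^{-m\tau/2}$. Then $\lambda(0)=\lambda$, and $\lambda(\tau)<\lambda$ for $\tau>0$.

**Lemma 5.** *Fix $k$ and $\tau\ge0$. The points for which some $U$ with $|U|\le k$ has a congested arc $(u,v)$ with $T-t_{uv}\ge\tau$ have relative volume at most $n^{O(1)}\max(1/2,\lambda(\tau))^n$.*

*Proof.* Fix $U,u,v$ and the block. Write
$$a=a_v,\quad b=b_u,\quad m=(a+b)/2,\quad r=r_v,\quad s=s_u,\quad \ell=2-r-s.$$
Let $T^\circ$ be the sum of the block on $U\setminus\{u,v\}$. We have
$$t_{uv}\le m,\qquad t_{vu}\le\ell/2,\qquad T-t_{uv}\le2(m-t_{uv})+\ell+T^\circ.\tag{8}$$
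Use $r_u\le(1-b)e^{-t_{uu}}$ and $s_v\le(1-a)e^{-t_{vv}}$, and apply $1-y\le e^{-y}$ to the leaks of the vertices other than $u,v$. This gives
$$F(t)\le rs(1-m)^2\exp(t_{uv}+t_{vu}-T^\circ)\le(1-m)^2e^m.\tag{9}$$
If $m>1/2$, then $F<1/2$ and we are done by (6). So let $m\le1/2$.

Let $y$ be the outgoing arm of $v$ and $y'$ the incoming arm of $u$. Congestion is preserved when either arm is scaled down. Its probability can therefore only increase if we sample from the solid simplices $\sum y_w\le r$ and $\sum y'_w\le s$, whose product has volume $(rs)^N/(N!)^2$.

Put $p=1/(2-2m)$ and $q=1-2mp\ge0$. At every congested point of this product,
$$1\le e^{N(q+pr+ps)}\prod_{w\in W}\exp\bigl(-N(py_w+py'_w+q\min(y_w/a,y'_w/b))\bigr).$$
Over the positive quadrant, each factor integrates to
$$\frac1{N^2p^2}\cdot\frac{2mp}{2mp+q}=\frac{4m(1-m)}{N^2}.$$
Since $q+2p=2$, the probability of congestion is at most $\min(1,O(N)G^N)\le O(N)G^{N-1}$, where $G=4m(1-m)e^{-p\ell}/(rs)$.

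Finally, $p-\frac12\ge m/2$. By (8) and (9),
$$FG\le\varphi(m)\exp\bigl(-(m-t_{uv})-T^\circ-m\ell/2\bigr)\le\varphi(m)e^{-m(T-t_{uv})/2}\le\lambda(\tau).$$
Apply Lemma 2 and sum over $U,u,v$. ∎

**Lemma 6.** $\Pr(x\notin R_n)=(\lambda+o(1))^n$.

*Proof.* If (1) fails, then $(u,v)$ is congested in $U=\{u,v\}$. Lemma 5 gives the upper bound.

For the lower bound, take $t_{uv}\in[m^*+2/n,\,m^*+3/n]$, and take the other three block entries in $[0,1/n]$. Then $F=(1+O(1/n))(1-m^*)^2e^{m^*}$, and $r=r_v$ and $s=s_u$ are $1-O(1/n)$.

For a set $S\subset W$ of size $j=\lfloor N/2\rfloor$, consider arms of the form
$$x_{vw}=y_w+e_w\mathbf1_{w\in S},\qquad x_{wu}=y_w+e_w\mathbf1_{w\notin S},\qquad y_w,e_w>0.$$
This change of variables is unimodular, and different sets $S$ give disjoint regions. Constraint (1) fails when $\theta=\sum y_w\le m^*$. Given the block, the probability of failure is thus at least
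$$\frac{((N-1)!)^2}{(rs)^{N-1}}\binom Nj\int_{m^*-1/n}^{m^*}\frac{\theta^{N-1}}{(N-1)!}\,\frac{(r-\theta)^{j-1}}{(j-1)!}\,\frac{(s-\theta)^{N-j-1}}{(N-j-1)!}\,d\theta,$$
which is at least $n^{-O(1)}(4m^*(1-m^*))^n$.

Given $S$ and $\theta$, the vector $y$, the two parts of $e$ and the two other arms are uniform on simplices. So with probability $1-o(1)$ all arm entries are at most $(\ln n)^2/n$. The lower bound in Lemma 2 gives relative volume at least $e^{-o(n)}\varphi(m^*)^n$. ∎

### 5.2 Construction of a seed

Put $\tau=\beta\delta/10$.

**Lemma 7.** *Let $x\in R_n$ be regular and satisfy (R4). Suppose that $T\le0.6$, that all off-diagonal entries are at most $0.4$, and that every arc $(u,v)$ congested in the exceptional set $U$ has $T-t_{uv}<\tau$. Then $x\in P_{n,3}$.*

*Proof.* Call a cycle of length at most three *inner* if it uses an entry of the block.

**Step 1: covering the block.** We weight inner cycles so that their loads equal $x$ on the block and are at most $x$ on the arms. Give each loop in $U$ its own entry as weight.

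[Case 1: no arc is congested] For each block arc $(u,v)$, distribute $t_{uv}$ over the triangles $(u,v,w)$, $w\in W$, in proportion to $\omega_{uv}(w)$. The load on $(v,w)$ is at most $\sum_{u\ne v}t_{uv}x_{vw}/a_v=x_{vw}$. The same argument applies to $(w,u)$.

By (7), $\omega_{uv}(w)\le2\varepsilon/\max(a_v,b_u)$. The common neighbours of $u$ and $v$ give $\sum_w\omega_{uv}(w)\ge\delta/(2\max(a_v,b_u))$. Hence each $w$ receives a share of at most $4\varepsilon/\delta$.

[Case 2: some arc $(u,v)$ is congested] Give the 2-cycle on $u,v$ the weight $\min(x_{uv},x_{vu})$. Give each triangle $(u,v,w)$, $w\in V\setminus\{u,v\}$, the weight $\theta\min(x_{vw},x_{wu})$. By (1), some $\theta\in[0,1]$ covers $(u,v)$ exactly. Among the triangles with $w\in W$, each has a share of at most $4\varepsilon/\delta$.

The remaining demand in the block totals less than $\tau$. For another block arc $(u',v')$, let $y$ and $y'$ be what is left of the outgoing arm of $v'$ and the incoming arm of $u'$. We claim that
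$$\sum_{w\in W}\min(y_w,y'_w)\ge\tau.$$
If neither arm has been used, the common neighbours give at least $\delta/2$. Otherwise, by symmetry, assume $v'=v$ and $u'\ne u$. Then $y$ has sum at least $0.6-\tau$. Delete the non-neighbours of $u'$, and the at most $\beta n$ vertices with $y_w>1/(\beta n)$. By (R4), a sum of at least $0.1$ remains. On the remaining vertices $\min(y_w,y'_w)\ge\beta\delta y_w$, which proves the claim.

Distribute each remaining demand over triangles in proportion to these minima. As the demands total less than $\tau$, no arm is overloaded.

In both cases, the triangles on a given block arc with third vertex in $W$ give each such vertex a share of at most $2\varepsilon/\tau$. The inner cycles have total weight at most $T$.

**Step 2: covering the arms.** Fix $u\in U$. Let $1-M_u$ be the weight of the inner cycles through $u$, so that $M_u\ge0.4$. What is left of its incoming and outgoing arms are vectors $\alpha$ and $\alpha'$, each with sum $M_u$.

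Every inner cycle through $u$ uses a block entry in row $u$ or column $u$. So for $S,S'\subseteq W$ of size at most $2\beta n$, (R4) gives
$$1-M_u+\alpha(S)+\alpha'(S')\le x_{uu}+0.96(1-x_{uu})\le0.99.\tag{10}$$

We seek weights $f_u(i,j)$ on the triangles $(i,u,j)$ with marginals $\alpha$ and $\alpha'$. We impose the capacity $(\alpha_i+\alpha'_j)/(\beta n)$ if $ij\in H$, and capacity zero otherwise. By the max-flow min-cut theorem, such weights exist if every rectangle $S\times S'$ has capacity at least $\alpha(S)+\alpha'(S')-M_u$.

If $|S'|>2\beta n$, each $i\in S$ has at least $\beta n$ neighbours in $S'$, so the capacity is at least $\alpha(S)$. The case $|S|>2\beta n$ is symmetric. In the remaining case the required amount is negative by (10).

By (7), summing over $u$ puts a load of at most $4\varepsilon/(\beta n)\le\delta/(2n)$ on any arc inside $W$.

**Step 3: making the cycles disjoint.** Choose at most one inner cycle, each with probability equal to its weight. Condition on its set of vertices in $U$. For every other $u\in U$, draw a triangle with distribution $f_u/M_u$. All arcs meeting $U$ then have the correct probabilities.

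Under this conditioning, the probabilities that the various draws use a given $w\in W$ sum to at most $2\varepsilon/\tau+10\varepsilon$. This is at most $0.005$ for large $L$. By (10), the triangle drawn for $u$ avoids any given $3k$ vertices of $W$ with probability at least $0.01$.

Applying Lemma 4 successively, with $\theta=0.01$, makes all the cycles disjoint. By (7), each $w\in W$ is used with probability at most $4\varepsilon$. We have built a 3-seed, and Corollary 1 applies. ∎

### 5.3 Proofs of Theorems 1 and 2

*Proof of Theorem 2(a).* Apply Lemma 3 with $C=1$. This fixes $\delta$ and $\tau$, and we then fix $L$ and $k$. A point of $R_n\setminus P_{n,3}$ must fail a hypothesis of Lemma 7. Up to polynomial factors, the failures have the following relative volumes.

| Failure | Upper bound | Reason |
|---|---|---|
| $x$ is not regular | $e^{-n}$ | Lemma 3(a) |
| (R4) fails | $0.55^n$ | Lemma 3(b) |
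| $T>0.6$ | $e^{-0.6n}$ | (4) and (6) |
| an off-diagonal entry exceeds $0.4$ | $(0.36e^{0.4})^n$ | (9) and (6) |
| a congested arc has $T-t_{uv}\ge\tau$ | $\max(1/2,\lambda(\tau))^n$ | Lemma 5 |

The first four bases are at most $0.55$. Any $\lambda_1$ strictly between $\max(0.55,\lambda(\tau))$ and $\lambda$ will do. ∎

*Proof of Theorem 1.* Combine Lemma 6 and Theorem 2(a) with the inclusions $P_{n,3}\subseteq R_n$ and $P_{n,3}\subseteq P_{n,K}$. ∎

*Proof of Theorem 2(b).* Let $|U|=k<n$ and $T\le1$. The restriction of $x$ to the arcs within $U$ is a convex combination of zero and unit vectors. Each of these is the restriction of a feasible solution, since a single arc can be closed through a vertex outside $U$. A violated valid inequality on $U$ therefore forces $T>1$. Apply (4) and (6). ∎

## 6. Large cycle caps

Throughout this section $K$ is fixed and large, and $h=\lfloor K/\ln K\rfloor$.

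### 6.1 From the block to the whole point

A *pattern* is a partition of $U$ into directed cycles and directed paths, where a single vertex counts as a path. Every non-negative matrix on $U$ with line sums at most one is a convex combination of patterns. Call a path or cycle *short* if it has at most $K-3$ vertices.

**Lemma 8.** *Let $x$ be regular, with block $t$ on its exceptional set.*

(a) *If $t$ is a convex combination of patterns whose components are short, then $x\in P_{n,K}$.*

(b) *If $t$ is a non-negative combination of short paths and cycles, with total weight one at each vertex of $U$, then $x\in Q_{n,K}$.*

*Proof.* In both cases, the paths starting at $u$ have total weight $s_u$, and those ending at $v$ have total weight $r_v$. By (R1), all leaks are at least $\delta/2$.

For a path from $u$ to $v$, draw a predecessor $i\in W$ with probability $x_{iu}/s_u$ and a successor $j\in W$ with probability $x_{vj}/r_v$. Close the path through a uniformly random common neighbour of $i$ and $j$ in $W$. This gives a closed walk of length at most $K$ and reproduces the arms exactly.

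Provided there are at least $n/2$ choices for the common neighbour, (7) bounds the load on each arc inside $W$ by $8\varepsilon/n\le\delta/(2n)$. The load on each vertex of $W$ is at most $4\varepsilon+2k/n\le5\varepsilon$.

(a) Condition on the pattern. The probabilities that the predecessor and successor draws equal a given vertex sum to at most $8\varepsilon/\delta\le\delta/2$. By (R1), each draw avoids any given $2k$ vertices with probability at least $\delta/2$. Lemma 4 makes all these draws distinct. Choose the closing vertices among the unused common neighbours. The result is a $K$-seed.

(b) The closed walks split into cycles of length at most $K$. Their vertex loads $p_w$ on $W$ sum to at most $3k$, so they are the marginals of a random set $D$ with $|D|\le3k$. Proposition 1 decomposes the rest of $x$ into cycles of length at most three. ∎

**Lemma 9.** *Let $x$ be regular. If $-\ln F(t)<(K-h-4)(\ln(h/2)-1)$, then $x\in P_{n,K}$.*

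*Proof.* Put $\theta=2/h$. By (4), at most $K-h-4$ leaks are below $\theta$. Call a block entry $(u,v)$ *protected* if $r_u<\theta$ or $s_v<\theta$. A pattern contains at most $K-h-4$ protected entries.

Divide the unprotected entries by $1-\theta$. The line sums remain at most one, so the resulting matrix is the expectation of a random pattern.

In a component with $q>h$ unprotected arcs, order these arcs cyclically. Delete $\lceil q/h\rceil$ of them, spaced as evenly as possible, with a uniformly random rotation. Each is deleted with probability at most $\theta$. Make further random deletions, so that every unprotected entry of the pattern is deleted with probability exactly $\theta$.

The expectation is now $t$. Every component has at most $h$ unprotected arcs, hence at most $K-4$ arcs in all. Apply Lemma 8(a). ∎

**Lemma 10.** *Let $x$ be regular, and put $\theta=(\ln K)^5/K$. If $-\ln F(t)<2(K-3h)(\ln(1/\theta)-1)$, then $x\in Q_{n,K}$.*

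*Proof.* By (4), fewer than $2(K-3h)$ leaks are below $\theta$. Reversing all arcs if necessary, assume that fewer than $K-3h$ row leaks are below $\theta$. Put $\theta'=\exp(-(\ln K)^3)$. Again by (4), we have $T\le2K\ln K$, and at most $h$ column leaks are below $\theta'$. Thus
$$U_0=\{u\in U:\ r_u<\theta\text{ or }s_u<\theta'\}$$
has at most $K-2h$ elements.

Give each walk $u_1,\dots,u_l$ in $U$, with $l\ge1$, the weight $s_{u_1}t_{u_1u_2}\cdots t_{u_{l-1}u_l}r_{u_l}$. All leaks are positive, so $\sum_{l\ge0}t^l=(I-t)^{-1}$. Moreover,
$$s^{\mathsf T}(I-t)^{-1}=\mathbf1^{\mathsf T},\qquad(I-t)^{-1}r=\mathbf1.$$
Counting with multiplicity, each vertex therefore has weight one, and each entry $(u,v)$ has load $t_{uv}$.

The walks with at least one arc have total weight at most $T$. At each visit outside $U_0$, a proportion at least $\theta$ of the weight stops. So the walks with at least $q\ge2$ such visits have weight at most $T(1-\theta)^{q-2}$.

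Call a walk *long* if it has more than $h$ visits outside $U_0$. Cut every long walk at each interior visit outside $U_0$, duplicating that visit. This preserves the arc loads. It adds to any vertex a weight of at most
$$\sum_{q>h}qT(1-\theta)^{q-2}\le K^{O(1)}e^{-\theta h}\le\theta\theta'.$$
For $u\notin U_0$, the one-vertex walk at $u$ has weight $r_us_u\ge\theta\theta'$. Reduce that weight to restore a total of one at $u$.

Every walk now has at most $h$ visits outside $U_0$. Split each walk into a simple path and simple cycles. These have at most $|U_0|+h\le K-3$ vertices, so Lemma 8(b) applies. ∎

### 6.2 Proof of Theorem 3

*Upper bounds on volume.* Apply Lemma 3(a) with $C=3K\ln K$, so that the irregular points are negligible. The threshold in Lemma 9 is $K\ln K-O(K\ln\ln K)$, and the threshold in Lemma 10 is $2K\ln K-O(K\ln\ln K)$. Both bounds now follow from (6).

*Lower bounds on volume.* Suppose that a fixed block $t$ with positive leaks strictly violates a constraint involving only block entries. Then so do all nearby blocks. Lemma 2 and the continuity of $F$ show that the constraint removes relative volume at least $F(t)^ne^{-o(n)}$. In both blocks below, unspecified entries are zero.

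For $Q_{n,K}$, give each arc of a path with $K$ arcs the value $1-1/(2K)$. This violates (2), and $F\ge(2K)^{-2K}$.

For $P_{n,K}$, use (3) with $m=\lceil K/2\rceil+h$, and put $\sigma=h/(3m^2)$. Set
$$t_{a_{i-1}a_i}=\frac hm,\qquad t_{a_{i-1}b_i}=t_{b_ia_i}=1-\frac hm-\sigma.$$
The left side of (3) exceeds the right side by
$$2m+1-K-h-m\sigma-2m^2\sigma\ge1.$$
There are $2m$ leaks equal to $\sigma$, another $2m$ equal to $h/m+\sigma$, and two equal to one. Hence
$$-\ln F\le2m\ln(3m^3/h^2)=K\ln K+O(K\ln\ln K).\qquad∎$$

**Remark.** A violation of any of the facets (8), (12) or (13) of [1] forces $T>|U|-2$ on a set with $|U|\in\{K,K+1\}$. The arithmetic–geometric mean inequality then gives $F\le e^{|U|}(2/|U|)^{2|U|}$. By (6), these facets remove relative volume at most $\exp(-(2K\ln K-O(K))n)$. For large fixed $K$, they too remove an exponentially small share of the excess.

## 7. Future research directions

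We have found the exact exponential rate only for $K=3$. For each fixed $K\ge4$, Theorem 1 and the path example in Section 6.2 show that the excess is $e^{-\Theta(n)}$. The exact rate and the dominant constraints remain open. So does the smallest cap at which the cycle relaxation ceases to remove most of the excess.

Our results concern uniform volume on the complete digraph. They do not predict running times on sparse instances, where optimal solutions lie on the boundary of the relaxation. They do single out the closing and detour constraints as candidates for computational study. A corresponding analysis of the cycle and chain polytope of [1] is also open.
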